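# Lower bounds for Newton-based computation of the positive Gross-Pitaevskii ground state

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-Bisection iteration of Huang and Yang normalizes the discrete Gross-Pitaevskii ground state in $O(T)$ outer steps, where $T=\ln(1/tol)$. We determine how far this count can be reduced. Consider deterministic outer iterations that may apply arbitrary entrywise functions to the potential and to the inner solutions, and that pay only for sums, minima and maxima. Inner solutions and sums may carry an arbitrarily small error independent of the grid. For a fixed bound $\kappa\ge4$ on a mesh-independent parameter, the optimal worst-case cost is $(1+o(1))T/\ln T$, and the secant method attains it. We also give a lower bound in exact arithmetic. In one dimension, every deterministic method built from continuous entrywise operations needs $\Omega(\sqrt T)$ tridiagonal solves, tridiagonal products, sums, minima or maxima in the worst case. The hard potentials are large and piecewise constant.

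**Keywords** Gross-Pitaevskii equations · Ground state · Newton method · Secant method · Lower bounds

## 1 Introduction

The ground state of a non-rotating Bose-Einstein condensate is described by the Gross-Pitaevskii equation (GPE) [3]. On the unit cube in dimension $d\le3$, with Dirichlet conditions, it is the positive solution of
$$-\Delta u+Vu+\beta_cu^3=\lambda u,\qquad \int u^2\,dx=1,$$
where $V\ge0$ and $\beta_c>0$. Finite differences with $h=1/(N+1)$ and $n=N^d$ unknowns give
$$\beta\,\mathrm{diag}(u^{[2]})u+Bu=\lambda u,\qquad u^Tu=1.\tag{1}$$
Here $\beta=h^{-d}\beta_c$, $u^{[2]}$ is the entrywise square, and $B=A+\mathrm{diag}(V)$ with $A$ the standard negative discrete Laplacian. We write $\mu=\lambda_{\min}(B)$, and $\lambda_*$ for the eigenvalue of the positive solution.

Solvers for (1) include gradient flows [4, 8], the Newton-Noda iteration (NNI) [10, 13] and splitting methods [12]. Huang and Yang [10] separate the equation from the constraint. For fixed $\lambda>\mu$, the Newton iteration of Choi et al. [6] finds the positive solution $u(\lambda)$ of the first equation in (1). An outer bisection then adjusts $\lambda\in[a,b]$ until
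$$\big|\,\|u(\lambda)\|-1\,\big|<tol.\tag{2}$$
This Newton-Bisection iteration (NBI) takes $O(T)$ outer steps, where $T=\ln(1/tol)$. On each fixed problem a superlinear root finder eventually needs only $O(\ln T)$ steps. We ask how much of this gain can be guaranteed uniformly in the potential and the grid.

Let $\mathcal P_\kappa$ be the class of problems (1), each given with an interval $[a,b]$, for which
$$\mu<a<\lambda_*<b,\qquad n(b-\mu)/\beta\le\kappa .$$
The last quotient is at most $b/\beta_c$ on every grid. We prove two results for deterministic methods.

1. Fix $\kappa\ge4$. The optimal worst-case cost of an outer iteration on $\mathcal P_\kappa$ is $(1+o(1))T/\ln T$ (Corollary 1). The iteration may process $V$ and all inner solutions by arbitrary entrywise functions, and the cost is the number of sums, minima and maxima. Inner solutions and sums have an arbitrarily small error independent of the grid.
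2. For $d=1$, in exact arithmetic and with continuous entrywise functions, $\Omega(\sqrt T)$ operations are needed on $\mathcal P_4$ even if arbitrary tridiagonal solves and products are allowed at unit cost (Theorem 3). This covers NBI and NNI, as well as modifications of their shifts and step lengths within this model.

The closest earlier work concerns scalar equations. Gross and Johnson [7] studied minimax search for the zero of a convex function. The recent preprint [17] obtains the count $T/\ln T$ for point queries to monotone concave functions of low regularity, and shows that Newton's method attains the minimax rate. However, a method for (1) can do more than evaluate $\|u(\lambda)\|$. It can form energies, inner products of different inner solutions, or predictions based on $V$. Our main step, Lemma 5, shows that the scalar bound holds with the same leading constant for *arbitrary linear functionals*. Sikorski [15] studied such information for smooth functions without convexity, where bisection is optimal.

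The second result adapts the round-by-round adversaries for planar linear programming [2, 5] to continuous real messages in the sense of Abelson [1]. Krieg, Novak and Ullrich [11] showed that adaptive continuous information is very powerful, and Ullrich [16] gave a Borsuk-Ulam theorem for it. We know of no earlier lower bound of either kind for (1).

Section 2 collects the properties of $u(\lambda)$ and defines the hard potentials. Section 3 proves the upper bound. Sections 4 and 5 prove the two lower bounds, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the 2-norm and the 1-norm, and $x_+=\max(x,0)$.

**Lemma 1** ([6, Theorems 1 and 2]). *For $\lambda>\mu$, the first equation in (1) has a unique positive solution $u(\lambda)$. It is continuous and entrywise strictly increasing in $\lambda$.*

Put $u(\lambda)=0$ for $\lambda\le\mu$, and let $m(\lambda)=\|u(\lambda)\|^2$.

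**Lemma 2.** *The function $m$ is convex on $\mathbb R$, and its slopes lie in $[0,n/\beta]$.*

*Proof.* Let $\lambda>\mu$, $u=u(\lambda)$ and $J=B-\lambda I+3\beta\,\mathrm{diag}(u^{[2]})$. Since $(Ju)_i=2\beta u_i^3>0$, $J$ is a nonsingular $M$-matrix. Hence $u(\lambda)$ is smooth and $u'=J^{-1}u>0$.

Set $v_i=u_i'/u_i$, and $c_{ij}=-B_{ij}u_iu_j\ge0$ for $i\neq j$. Then $Ju'=u$ reads
$$\sum_{j\ne i}c_{ij}(v_i-v_j)+2\beta u_i^4v_i=u_i^2 .$$
Multiply by $v_i^p$ and sum over $i$. The first term gives a nonnegative total because $c_{ij}=c_{ji}$, so
$$2\beta\sum_i u_i^4v_i^{p+1}\le\sum_i u_i^2v_i^p,\qquad p=1,2.\tag{3}$$
We have $m'=2\sum u_i^2v_i$. The Cauchy-Schwarz inequality and (3) with $p=1$ give $(m')^2\le4n\sum u_i^4v_i^2\le nm'/\beta$.

Differentiating $Ju'=u$ gives $(Ju'')_i=2u_i'-6\beta u_i(u_i')^2$. Since $u^Tu''=(u')^TJu''$, we get
$$m''=6\sum_iu_i^2v_i^2-12\beta\sum_iu_i^4v_i^3\ge0$$
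by (3) with $p=2$. Finally, $\beta m^2/n\le\beta\sum u_i^4\le(\lambda-\mu)m$, so $m$ is continuous at $\mu$. ∎

We now define the hard problems. Let $q$ divide $N$, and cut the grid along the first coordinate into $q$ equal *slabs*. For $W\in[0,1]^q$ and $0<\eta\le1$, set
$$\tau=q^2(6/\eta)^{12},\qquad V=\tau W_l\ \text{on slab }l,\qquad \beta=n\tau/4,\qquad [a,b]=[\tau/2,\tau].\tag{4}$$
The Thomas-Fermi approximation (see [3]) of $u(\tau x)$ is the vector $\bar u(x)$ with entries $2\sqrt{(x-W_l)_+/n}$ on slab $l$. Its squared norm is
$$F_W(x)=\frac4q\sum_{l=1}^q(x-W_l)_+ .$$

**Lemma 3.** *For the problem (4) and every $x\le2$,*
$$\|u(\tau x)-\bar u(x)\|\le\eta,\qquad |m(\tau x)-F_W(x)|\le\eta .$$

*Proof.* The functional $u^T(B-\lambda I)u+\frac\beta2\sum u_i^4$ has a nonnegative minimizer, which is nonzero exactly when $\lambda>\mu$. By irreducibility and Lemma 1, this minimizer is $u(\lambda)$. Thus $y=\frac{\sqrt n}2u(\tau x)$ minimizes
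$$E(y)=\tau^{-1}y^TAy+\sum_i\Big((V_i/\tau-x)y_i^2+\tfrac12y_i^4+\tfrac12r_i^2\Big),$$
where $r_i=(x-V_i/\tau)_+\le2$. Note that $E(y)\ge\frac12\sum(y_i^2-r_i)^2$.

Let $\Gamma$ consist of the boundary of the cube and the hyperplanes midway between adjacent slabs. Use the trial vector $\tilde y=\chi\sqrt r$, where $\chi=\min(1,\mathrm{dist}(\cdot,\Gamma)/\omega)$. It samples a function that vanishes on the boundary and has Lipschitz constant at most $\sqrt2/\omega$. The grid has at most $6n$ edges, so $\tilde y^TA\tilde y\le12n/\omega^2$.

The points with $\chi<1$ lie in at most $(4(q-1)+2d)\omega/h$ layers, so there are at most $12q\omega n$ of them. With $\omega=(\tau q)^{-1/3}$, the inequality $E(y)\le E(\tilde y)$ gives
$$\frac1n\sum_i(y_i^2-r_i)^2\le\frac{24}{\tau\omega^2}+48q\omega=72(q^2/\tau)^{1/3}.$$
Hence $\|u^{[2]}-\bar u^{[2]}\|_1\le36(q^2/\tau)^{1/6}=\eta^2$. This quantity bounds both $\|u-\bar u\|^2$ and $|m-F_W|$. ∎

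Let $z(W)$ be the solution of $F_W(z)=1$. Since $F_W$ is convex and $F_W(0)=0$,
$$|F_W(x)-1|\ge|x/z(W)-1|\qquad(x\ge0).\tag{5}$$
Call $W$ *admissible* if $0.6\le z(W)\le0.8$ and $F_W(1/2)\ge1/4$. We say that an output $\hat\lambda$ *misses by $\varepsilon$* if
$$|\hat\lambda-\lambda_*|\ge\varepsilon b\quad\text{and}\quad\big|\,\|u(\hat\lambda)\|-1\,\big|\ge\varepsilon/3 .$$

**Lemma 4.** *Let $\eta\le\varepsilon\le1/20$. For admissible $W$, the problem (4) belongs to $\mathcal P_4$. If $W,W'$ are admissible and $|z(W)-z(W')|\ge4\varepsilon$, then every $\hat\lambda$ misses by $\varepsilon$ on at least one of the two problems.*

*Proof.* Lemma 3 gives $m(a)>0$, so $\mu<a$. Together with (5), it also gives $|\lambda_*/\tau-z(W)|\le\eta$. Since $nb/\beta=4$, the first claim follows.

One of the two roots, say $z$, satisfies $|\hat\lambda/\tau-z|\ge2\varepsilon$. For that problem $|\hat\lambda-\lambda_*|\ge\varepsilon\tau$. Moreover $m(\tau(z+2\varepsilon))\ge1+\varepsilon$ and $m(\tau(z-2\varepsilon))\le1-\varepsilon$. By monotonicity $|m(\hat\lambda)-1|\ge\varepsilon$, and therefore $|\sqrt{m(\hat\lambda)}-1|\ge\varepsilon/3$. ∎

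## 3 The Newton-Secant Iteration

We first state what an outer iteration may do.

**Definition 1.** An *outer iteration with accuracy $\eta>0$* is a deterministic algorithm that knows the grid, $\beta$, $a$ and $b$. It stores vectors in $\mathbb R^n$, initially only $V$. It computes and branches freely on scalars, and it has three vector operations.

- **Inner solve.** For any $\lambda\le2b-a$, it obtains a vector $\tilde u$ with $\|\tilde u-u(\lambda)\|\le\eta$.
- **Entrywise operation.** From stored vectors $v^1,\dots,v^r$, it forms the vector with entries $\varphi_i(v^1_i,\dots,v^r_i)$, for any functions $\varphi_i$.
- **Reduction.** For a stored vector $v$, it obtains the scalar $\min(v)$, $\max(v)$ or $\sum_iv_i$. The sum may have an error of at most $\eta\|v\|_1$.

The *cost* is the number of reductions. The output must be correct for all permitted errors.

NBI makes one reduction per outer step, and so does the following algorithm. Here $\tilde f_j$ denotes the computed value of $m(\lambda_j)-1$.

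**Algorithm 1** (Newton-Secant iteration)

1. Set $\lambda_{-1}=2b-a$ and $\lambda_0=b$. Compute $\tilde f_{-1}$.
2. For $j=0,1,2,\dots$, repeat steps 3 and 4.
3. Compute $u(\lambda_j)$ by the Newton iteration of [6], and then $\tilde f_j$. If $\tilde f_j\le tol$, return $\lambda_j$.
4. Set $s_j=(\tilde f_{j-1}-\tilde f_j)/(\lambda_{j-1}-\lambda_j)$ and $\lambda_{j+1}=\lambda_j-\tilde f_j/s_j$.

Given Lemma 2, the analysis is a secant version of Radzik's product argument for Newton's method [14].

**Theorem 1.** *Let $\kappa\ge1$, $0<tol\le1$ and $\eta\le tol^2/(100\kappa^3)$. Let $k\ge1$ satisfy $\kappa(\ln(4\kappa)/k)^k\le tol$. On every problem in $\mathcal P_\kappa$, Algorithm 1 returns a value satisfying (2) at cost at most $k+2$.*

*Proof.* Put $f=m-1$ and $\sigma=n/\beta$. By Lemma 2, the slopes of $f$ on $[\lambda_*,\infty)$ lie between $1/(\lambda_*-\mu)\ge\sigma/\kappa$ and $\sigma$. Also $m\le2\kappa$ for $\lambda\le2b-a$. Each computed value therefore has error at most $10\kappa\eta\le e:=tol^2/(10\kappa^2)$.

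Suppose the algorithm does not stop at $0,\dots,j$. Then $f(\lambda_j)\ge tol/2$, so $\lambda_j>\lambda_*$. Let $s_j^*$ be the exact difference quotient. We claim that
$$\lambda_{j-1}-\lambda_j\ge\frac{tol}{2\sigma},\qquad|s_j-s_j^*|\le\frac{4e\sigma}{tol},\qquad\frac\sigma{2\kappa}\le s_j\le2\sigma .$$
Each assertion implies the next. For $j=0$, the first holds because $b-a\ge b-\lambda_*\ge f(b)/\sigma$. For $j\ge1$, it follows from step 4 and the induction hypothesis.

Step 4 gives the identity $\tilde f_{j+1}=\tilde f_j(1-s_{j+1}/s_j)$. If the algorithm does not stop at $0,\dots,k$, each of the $k$ factors lies in $(0,1)$ and is at most $\ln(s_j/s_{j+1})$. These logarithms sum to at most $\ln(4\kappa)$, and $\tilde f_0\le\kappa$. The arithmetic-geometric mean inequality gives $\tilde f_k\le\kappa(\ln(4\kappa)/k)^k\le tol$, a contradiction.

At the returned point, $f(\lambda_j)\le tol+e<2\,tol$. If $j=0$, then $f(\lambda_j)>0$. Otherwise convexity gives
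$$f(\lambda_j)\ge f(\lambda_{j-1})-\tilde f_{j-1}\frac{s_{j-1}^*}{s_{j-1}}\ge-e-\frac{8\kappa^2e}{tol}>-tol .$$
These bounds imply (2). ∎

## 4 A lower bound for outer iterations

### 4.1 Zeros of convex functions under linear information

Let $g(x)=x+x_+$. For a probability vector $\pi$ on $\{1,\dots,M\}$, put
$$g_\pi(x)=\sum_{j=1}^M\pi_j\,g(x-j).$$
This function is convex, with slopes in $[1,2]$. A *query* asks for the exact value of an affine function $\Phi(\pi)$, which may be chosen using all earlier answers.

**Lemma 5.** *For every $\alpha>0$ there is a constant $C_0$ with the following property. If $k\ge1$ and $M\ge(C_0k)^{(1+\alpha)k}$, then $k$ successive queries can be answered so that two vectors $\pi,\pi'$ agree with all the answers, while $g_\pi$ and $g_{\pi'}$ vanish at different points of $\{1,\dots,M\}$.*

*Proof.* Put
$$\theta=\frac{\alpha}{1+\alpha},\quad\gamma=\tfrac12\,6^{-1/\theta},\quad\delta=\frac{\gamma^2}{20},\quad\xi=\frac{\gamma^3}{200},\quad C_0=\frac{2(1+1/\gamma)}{\xi\delta}.$$
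For a nonempty finite set $P$ of integers, let $\Psi(P)=|P|/(1+\operatorname{diam}P)^\theta$. After $j$ queries we maintain a set $P\subset\{1,\dots,M\}$ with
$$\Psi(P)\ge M^{1-\theta}\Big(\frac{\xi\delta}{2k}\Big)^j\ge1+\frac1\gamma .\tag{6}$$
For each $p\in P$ we also maintain a vector $\pi^p$ that agrees with all the answers and satisfies
$$g_{\pi^p}(p)=0,\qquad \pi^p_p\ge(1-\delta/k)^j .$$
Initially $P=\{1,\dots,M\}$ and $\pi^p$ is the $p$-th unit vector. At the end (6) gives $|P|\ge2$, which proves the lemma.

Write $g_p=g_{\pi^p}$. Then $g_p=(1-\delta)g(\cdot-p)+\delta\tilde g$, where $\tilde g$ has slopes in $[1,2]$ and vanishes at $p$. Hence
$$|g_p(x)-g(x-p)|\le\delta|x-p| .\tag{7}$$

Let $\Phi$ be the next query. First replace $P$ by a subset that maximizes $\Psi$. Let $p_-=\min P$, $p_+=\max P$ and $D=p_+-p_-$. By (6), $D\ge1/\gamma$. By maximality, any subset of diameter at most $\gamma D$ has at most $(2\gamma)^\theta|P|=|P|/6$ points.

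Put $\Phi_p=\Phi(\pi^p)$ and $\omega=\max_P\Phi_p-\min_P\Phi_p$. If $\omega=0$, we answer with the common value. Otherwise call $p\in P$ *rigid* if every convex combination $\pi$ of the vectors $\pi^r$, $r\in P$, with $g_\pi(p)=0$ satisfies $|\Phi(\pi)-\Phi_p|<\xi\omega$. Call $p$ *central* if its distances from $p_-$ and $p_+$ are at least $\gamma D$.

*Step 1: at a rigid central point $p$, the query is close to an evaluation at $p$.* Define
$$c_p=\frac{\Phi_{p_-}-\Phi_{p_+}}{g_{p_-}(p)-g_{p_+}(p)},\qquad R(\pi)=\Phi(\pi)-\Phi_p-c_p\,g_\pi(p).$$
The affine function $R$ takes the same value at $\pi^{p_-}$ and $\pi^{p_+}$. Some convex combination of these two vectors has $g_\pi(p)=0$. By rigidity, the common value is smaller than $\xi\omega$ in modulus.

For $r\in P$ we have $|g_r(p)|\le2D$, while $g_{p_-}(p)\ge\gamma D$ and $g_{p_+}(p)\le-\gamma D$. So $\pi^r$ can be combined with one of $\pi^{p_\pm}$ to give $g_\pi(p)=0$, with weight at least $\gamma/3$ on $\pi^r$. Rigidity now yields
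$$|\Phi_r-\Phi_p-c_p\,g_r(p)|\le6\xi\omega/\gamma=0.03\,\gamma^2\omega\qquad(r\in P).\tag{8}$$
The values $g_r(p)$ lie in an interval of length $2D$, and the denominator of $c_p$ is at least $D$. With (8), these facts give
$$\frac\omega{4D}\le|c_p|\le\frac\omega D .\tag{9}$$

*Step 2: any two rigid central points are less than $\gamma D$ apart.* Suppose that $p<p'$ are rigid and central, with $p'-p\ge\gamma D$. Write $p=tp_-+(1-t)p'$, so that $t\ge\gamma$. For a function $\psi$ on $P$, let
$$S[\psi]=t\psi(p_-)+(1-t)\psi(p')-\psi(p).$$
This expression vanishes on affine functions. Therefore
$$S[g(p'-\cdot)]=0,\qquad S[g(p-\cdot)]=t(p-p_-)\ge\gamma^2D .$$
Let $S[\Phi]$ denote its value on $r\mapsto\Phi_r$. Using (7)–(9) at $p'$, we get
$$|S[\Phi]|\le(2\delta+0.06\gamma^2)\omega=0.16\,\gamma^2\omega .$$
Using them at $p$, we get
$$|S[\Phi]|\ge\big(\tfrac14(\gamma^2-2\delta)-0.06\gamma^2\big)\omega=0.165\,\gamma^2\omega .$$
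This is a contradiction.

*Step 3: the answer.* By Step 2, the rigid points lie in three sets of diameter at most $\gamma D$, namely the two ends and one central set. So at least $|P|/2$ points are not rigid.

For each such $p$, choose a combination $\tilde\pi^p$ that violates rigidity. Consider the vectors $(1-t)\pi^p+t\tilde\pi^p$ with $0\le t\le\delta/k$. They agree with the earlier answers, their functions vanish at $p$, and they have the required weight at $p$. Their $\Phi$-values fill an interval of length at least $\xi\delta\omega/k$ inside $[\min_P\Phi_r,\max_P\Phi_r]$.

By averaging, some number lies in at least $\xi\delta|P|/(2k)$ of these intervals. We answer with this number and keep the corresponding points and vectors. The diameter does not increase, so (6) holds with $j+1$ in place of $j$. ∎

### 4.2 Complexity of the outer iteration

**Theorem 2.** *For every $\alpha>0$ there is a constant $C$ with the following property. Given $k\ge1$ and $\eta>0$, there is an integer $q$ such that, on every grid with $q\mid N$, every outer iteration with accuracy $\eta$ and cost at most $k$ misses by*
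$$(Ck)^{-(1+\alpha)k}$$
*on some problem in $\mathcal P_4$, for some permitted errors.*

*Proof.* Take $M=\lceil(C_0k)^{(1+\alpha)k}\rceil$ and $\varepsilon=1/(48M)$. It suffices to force a miss by $\varepsilon$. Smaller errors are permitted, so we may assume $\eta\le\varepsilon$.

Put $z_j=\frac58+\frac j{8M}$ for $1\le j\le M$. Let $\nu_\pi$ be the distribution that gives mass $\pi_j/2$ to each of $z_j$ and $z_j-\frac12$, and let $Z$ be the set of these $2M$ values. For $x\ge1/4$,
$$F_\pi(x):=4\int(x-w)_+\,d\nu_\pi(w)=1+2\sum_j\pi_j\,g(x-z_j).$$
Thus $F_\pi(1/2)\ge1/2$, and $g_\pi(p)=0$ implies $F_\pi(z_p)=1$.

We use the problems (4) with $W\in Z^q$. Every inner solve is answered by $\bar u$, as Lemma 3 permits. Given the earlier answers, each entry on slab $l$ of each stored vector is then a known function of $W_l$ alone.

During the run we fix some of the values $W_l$, and we call the remaining slabs *free*. Put
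$$R_j=\lceil8/\eta\rceil^{k-j}\lceil q^{3/4}\rceil,\qquad 1\le j\le k .$$
Then $\sum_{i>j}R_i\le\eta R_j/4$, and $\sum_jR_j=o(q)$ as $q\to\infty$. We answer the $j$-th reduction as follows.

*A maximum or minimum.* Among all free slabs and all values in $Z$, choose a pair that produces the most extreme entry. Fix that slab at that value. The result of the reduction is now determined, and we return it exactly.

*A sum.* The sum of the vector $v$ has the form $\sum_l\phi_l(W_l)$. Choose the $R_j$ free slabs with the largest values of $\max_Z|\phi_l|$, and fix each at a maximizer. Let $\Lambda$ be the smallest of these $R_j$ maxima. Then $\|v\|_1\ge R_j\Lambda$, and $|\phi_l|\le\Lambda$ on every slab that is still free. We return the answer that Lemma 5 gives to the query
$$\Phi(\pi)=\sum_{l\text{ fixed}}\phi_l(W_l)+\sum_{l\text{ free}}\int\phi_l\,d\nu_\pi .$$

At the end, let $\pi$ be either of the two vectors from Lemma 5, and let $p$ be its zero. Draw the remaining values $W_l$ independently from $\nu_\pi$.

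Consider the $j$-th reduction, if it is a sum. The slabs fixed afterwards move its expectation away from our answer by at most $2\Lambda\sum_{i>j}R_i\le\eta R_j\Lambda/2$. Its variance is at most $q\Lambda^2$. By Chebyshev's inequality, our answer is within $\eta R_j\Lambda\le\eta\|v\|_1$ of the true sum, except with probability at most $4/(\eta^2\sqrt q)$.

Likewise $F_W(z_p)$ and $F_W(1/2)$ are within $\varepsilon$ of $F_\pi(z_p)$ and $F_\pi(1/2)$, with probability tending to $1$ as $q\to\infty$. All these estimates are uniform in the algorithm and in $N$.

For large $q$ there is therefore a $W$ for which every answer is permitted and these two approximations hold. By (5), $|z(W)-z_p|\le\varepsilon$, and $W$ is admissible. The two values $z_p$ differ by at least $6\varepsilon$. So we have two admissible problems with the same output and with roots at least $4\varepsilon$ apart. Lemma 4 finishes the proof. ∎

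**Corollary 1.** *Fix $d\le3$ and $\kappa\ge4$. Let $K(tol)$ be the least worst-case cost of an outer iteration that achieves (2) on all of $\mathcal P_\kappa$. Its accuracy $\eta>0$ may depend on $tol$ and $\kappa$, but not on the grid. Then*
$$K(tol)=(1+o(1))\,\frac{\ln(1/tol)}{\ln\ln(1/tol)}\qquad(tol\to0).$$

*Proof.* Theorem 1 gives the upper bound. By Theorem 2, a successful iteration of cost $k$ satisfies $(1+\alpha)k\ln(Ck)\ge T-\ln3$. Since $\alpha>0$ is arbitrary, the lower bound follows. ∎

*Remark 1.* The proof uses very fine grids. Suppose, however, that the entrywise functions do not depend on the index $i$, as is the case for norms and inner products of inner solutions. Then any $q\ge\eta^{-3}$ suffices, where $\eta\le\varepsilon$ as before.

To see this, fix no slabs. Mix $\nu_\pi$ with the uniform distribution on $Z$, giving the latter weight $\varepsilon/8$. Choose $W$ with frequencies within $1/q$ of the resulting masses. Every value in $Z$ has frequency at least $2\varepsilon^2$. Hence minima and maxima do not depend on $\pi$, and sums have error at most $\eta\|v\|_1$. Also $|F_W-F_\pi|\le\varepsilon/2+8M/q\le\varepsilon$ on $[1/4,1]$. In this case $n$, $\beta$ and $\max(V)$ can all be taken polynomial in $1/\eta$.

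## 5 A lower bound for methods with exact linear solves

Theorem 2 uses the small errors of the inner solver and of summation. We now remove these errors and allow linear systems chosen by the method. Throughout this section $d=1$.

**Definition 2.** A *tridiagonal method* is an algorithm as in Definition 1 with the following changes. There is no inner solve, all operations are exact, and each $\varphi_i$ is continuous on its domain. The method may form a tridiagonal matrix whose $i$-th row consists of the $i$-th entries of three stored vectors. It may multiply a stored vector by this matrix or, if the matrix is nonsingular, by its inverse. Each product, solve or reduction has cost $1$. The method must be well defined on $\mathcal P_4$.

One Newton step of NBI has bounded cost in this model. The same holds for the bordered system of NNI, which reduces to two tridiagonal solves and inner products, and for each trial step length of NNI.

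**Theorem 3.** *Let $k\ge1$, and let $n$ be a multiple of $4\cdot64^k$. Every tridiagonal method of cost at most $k$ misses by*
$$\varepsilon=2^{-12(k+1)^2}$$
*on some problem in $\mathcal P_4$ with $n$ unknowns and $\max(V)\le2^{O(k^2)}$.*

The proof uses a notion of Holsztyński [9]. Let $K$ be a compact metric space, and let $Q$ be a nonempty compact convex subset of a Euclidean space. A continuous map $\psi:K\to Q$ is *universal* if it agrees at some point with every continuous map $K\to Q$.

A universal map is onto. The identity of $Q$ is universal by Brouwer's theorem. We also use that a continuous map from a closed subset of $K$ into $Q$ extends to $K$, by Tietze's theorem followed by projection onto $Q$.

**Lemma 6.** *Let $\psi:K\to Q$ be universal.*

1. *If $Q'\subset Q$ is nonempty, compact and convex, then the restriction $\psi^{-1}(Q')\to Q'$ is universal.*
2. *Let $Q=Q_0\times\dots\times Q_3$, and let $\phi:K\to\mathbb R^3$ be continuous. Then some component $\psi_i$ is universal on some fiber $\phi^{-1}(y)$.*

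*Proof.* For (1), extend a given map $\psi^{-1}(Q')\to Q'$ to a map $K\to Q'$. A point where the extension agrees with $\psi$ lies in $\psi^{-1}(Q')$.

For (2) we use a covering argument of Lusternik-Schnirelmann type. Suppose the claim fails. For each $y\in\phi(K)$ and each $i$, there is then a continuous map $g_{y,i}:K\to Q_i$ that differs from $\psi_i$ everywhere on $\phi^{-1}(y)$. By compactness, this remains true for all $i$ on $\phi^{-1}(U_y)$, for some neighborhood $U_y$ of $y$.

Give color $i\in\{0,1,2,3\}$ to the cubes
$$\omega\big(j+\tfrac i4(1,1,1)+[\tfrac1{16},\tfrac{15}{16}]^3\big),\qquad j\in\mathbb Z^3 .$$
Cubes of one color are disjoint. Each coordinate of a point excludes at most one color, so the cubes cover $\mathbb R^3$. For small $\omega$, the intersection of each cube with $\phi(K)$ lies in some $U_y$.

On the preimage of each cube of color $i$, define $g_i$ to be the corresponding $g_{y,i}$, and extend $g_i$ to $K$. Then $(g_0,\dots,g_3)$ differs from $\psi$ at every point, a contradiction. ∎

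*Proof of Theorem 3.* Use the problems (4) with $q=4\cdot8^{2k}$ and $\eta=\varepsilon$. Split $W=(W^{(1)},W^{(2)})$ between the two halves of the grid.

*Step 1: reduction to messages.* We shall restrict $W$ to shrinking products $K_1\times K_2$ of compact sets. On each product all computed scalars are constant, and the stored entries in each half are continuous functions of that half of $W$ alone. Entrywise operations preserve this property.

A *message* is a continuous map from $K_1$ or $K_2$ to $\mathbb R^3$. Answering it means restricting that set to a subset of one fiber. We show that each operation of cost $1$ preserves the property after two messages.

For a reduction, each half sends its partial result. For a product, each half sends its entry next to the interface.

For a solve $Hx=v$, let $r=n/2$, and let $H_2$ and $v_2$ be the trailing blocks. Let $w^T$ be the first row of the adjugate of $H_2$. The last $r$ equations imply
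$$H_{r+1,r}\,w_1\,x_r+\det(H_2)\,x_{r+1}=w^Tv_2 .$$
The second half sends these three coefficients. Together with the first $r$ equations, they form a system for $x_1,\dots,x_{r+1}$. Expansion along its last row shows that its determinant is $\det H\ne0$. So $x_1,\dots,x_r$ are continuous functions of $W^{(1)}$. The other half is treated symmetrically.

It is therefore enough to answer $2k$ messages.

*Step 2: the invariant.* After $j$ messages we maintain an interval $I=[z-\ell,z]$ with $\ell=\frac18(32q)^{-j}$, and $p=8^{2k-j}$ *live* slabs in each half. We require two properties.

- (a) The live coordinates define universal maps $K_1\to I^p$ and $K_2\to I^p$.
- (b) There is a constant $G\ge q/2$ such that, for all $W\in K_1\times K_2$ and $x\in I$,
$$\sum_{l\text{ not live}}(x-W_l)_+=q/4+G(x-z).$$

The slope $G$ is at most the number of slabs that are not live, so $G\le q-2$.

Initially, fix $q/4$ slabs in each half at $1/4$, and let the others range freely over $I=[5/8,3/4]$. Then (a) and (b) hold with $G=q/2$, and all these $W$ are admissible.

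*Step 3: answering a message.* Say the first half sends it. Put $D=\ell/(4q)$, $\ell'=D/8$ and $p'=p/8$. Divide $[z-2D,z-D]$ into four intervals of length $2\ell'$, with midpoints $c_0<\dots<c_3$.

Arrange the live slabs of the first half in four groups of $p'$ pairs. Restrict each pair in group $i$ to the values $(c_i-t,c_i+t)$, with its own parameter $t\in[0,\ell']$. This defines a compact convex subset of $I^p$ that is a product of four cubes.

By Lemma 6 there are a fiber of the message and an index $i$ such that, on this fiber, the lower members of group $i$ map universally onto $(I')^{p'}$, where $I'=[c_i-\ell',c_i]$. We restrict $K_1$ to this fiber. These $p'$ slabs remain live.

On $I'$, the upper members of group $i$ and all groups to its right contribute zero. A group $s<i$ contributes $2p'(x-c_s)$, whatever its parameters are. At $x=c_i$, these contributions and the old sum in (b) fall short of $q/4$ by
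$$e=G(z-c_i)-2p'\sum_{s<i}(c_i-c_s).$$
Since $p\le q/4$ and $q/2\le G\le q$, we have $\ell'\le(G-p)D\le e\le2qD$. Hence $c_i-e$ lies in $I$, and $c_i-e\le c_i-\ell'$.

In the second half, fix one live slab at $c_i-e$, keep $p'$ slabs live in $I'$, and fix the other live slabs at $z$. Lemma 6(1) gives (a). The slab at $c_i-e$ contributes $x-c_i+e$ on $I'$. Therefore (b) holds on $I'$ with $z'=c_i$ and $G'=G+2ip'+1$.

*Step 4: two problems with the same output.* After $2k$ messages, each half has one live slab. By (a), the two can take any values in $I$. The values $(z,z)$ give $z(W)=z$, and the values $(z-\ell,z)$ give $z(W)=z-\ell/(G+1)$. These roots differ by at least
$$\ell/q=4(32q)^{-2k-1}=4\cdot2^{-(6k+7)(2k+1)}\ge4\varepsilon .$$
Lemma 4 applies, and $\max(V)\le\tau=2^{O(k^2)}$. ∎

*Remark 2.* By Theorem 3, a tridiagonal method needs cost $\Omega(\sqrt T)$ to achieve (2) on $\mathcal P_4$. Taking $n=4\cdot64^k$ shows also that no such method has worst-case cost $o(\ln n)+O(\ln T)$. This is consistent with the local quadratic convergence in [10], whose neighborhoods depend on the problem.

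## 6 Conclusion

For deterministic outer iterations in the sense of Definition 1, with fixed $\kappa\ge4$ and grid-independent accuracy, the bisection count of NBI can be reduced by a factor of order $\ln\ln(1/tol)$ and no further. The secant method has the optimal leading constant, although it uses only the norms of the inner solutions. In one dimension, exact tridiagonal solves with continuous entrywise operations cannot give a uniform order of convergence greater than one.

These are worst-case statements for large, piecewise constant potentials, and they give no lower bound for a fixed harmonic trap. We do not know whether the bound $\sqrt T$ of Theorem 3 is attained, or whether it extends to block tridiagonal solves in dimensions two and three.
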